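# Extinction of the best idea in populations of ideas

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning with memory loss can be represented as a birth-death process in a finite population of ideas, in which all ideas but one eventually die out. We ask whether the survivor must be the strictly dominant action when there is one. For large populations under weak selection, the answer depends on the payoff advantage Δ of that action, measured in units of the memory-loss parameter. For $S$ actions we find an exact critical value $\Delta_S$. It solves a dilogarithmic equation, vanishes for $S=2$, and grows as $2\ln\ln S$. Above it, the dominant idea reaches fixation with probability tending to one in every game. Below it, there are games in which the dominant idea is the *first* to go extinct, again with probability tending to one. These games have either many players, or two players of whom one forgets faster. For two players with identical parameters we construct a game with the same outcome, using many actions and a small advantage.

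## 1 Introduction

One of the weakest requirements on a learning process is that it should retain an action which pays more than every alternative, whatever the opponents do. The replicator dynamics meets this requirement, and eliminates strictly dominated strategies altogether [1]. In the learning dynamics of Sato and Crutchfield [2], memory loss keeps all actions in use, but a dominant action still becomes the most frequent one.

Building on an analogy of Börgers and Sarin [3], Nicole, Sollich and Galla [4] represented Sato-Crutchfield learning as a birth-death process in a finite population of ideas. Memory loss appears there as an entropic advantage for rare ideas. It delays extinction without preventing it, so that each player is eventually left with a single idea. The examples in [4] have two actions per player, and in their dominance games fixation favours the dominant action. One would expect this to persist with more actions, since the dominant idea has both the highest payoff and the most copies to lose.

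Several failures of dominance are known in other settings. Dominated strategies can persist under innovative dynamics [5] and under imitation that favours rare strategies [6]. Imitation that favours frequent strategies lets them take over from an initial majority [6]. A dominant strategy can also vanish if its payoff is subject to stronger shocks than those of its rivals [7], or if the fitness function reverses the ranking of strategies [8].

Closest to our question is work on extinction from metastable coexistence. Roitershtein et al. [9] give conditions under which the type that is least fit at equilibrium dies first. WKB calculations show, on the other hand, that abundance need not predict survival [10, 11]. These studies do not concern a type whose payoff is highest in every state.

Here we determine how large an advantage guarantees the survival of a dominant idea, in large populations under weak selection. We obtain a sufficient margin that holds for all games, and we show that it cannot be lowered if games with many players, or players with different memory loss, are allowed. In our examples all ideas of a player obey the same update rule and there are no external shocks. The dominant idea is lost from every interior initial condition.

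Sec. 2 defines the process. In Sec. 3 we introduce the critical margin, and in Sec. 4 the games in which the dominant idea dies first. Sec. 5 lists what remains open. The theorems are proved in the Supplementary Material.

## 2 Adaptive learning with a dominant action

### 2.1 Birth-death dynamics for many ideas

We fix a finite game. Each player carries a population of $N$ individuals, and a symmetric game may instead be played within a single population. We focus on one population, with $S=n+1$ ideas $0,1,\dots,n$ at frequencies $x_i$. The payoff $\pi_i$ is the expected payoff of action $i$ against ideas drawn, with replacement, from the relevant populations.

We use the linear pairwise comparison process of [4]. An individual of type $j$ is replaced by one of type $i$ at rate

$$
T_{ij}=\frac N2\,x_ix_j\,\bigl[1+\Gamma(f_i-f_j)\bigr],\qquad f_i=\pi_i-\lambda\ln x_i , \tag{1}
$$

with $T_{ij}=0$ if $x_ix_j=0$. Here Γ is the intensity of choice and $\lambda>0$ is the memory-loss parameter. The other populations evolve in the same way, with the same $N$ and Γ. As in [2], each may have its own memory-loss parameter.

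We say that idea 0 is *dominant with margin* $\Delta>0$ if, in every state,

$$
\pi_0-\pi_k\ge\lambda\Delta\qquad(k=1,\dots,n).
$$

We call the ideas $1,\dots,n$ its *rivals*.

### 2.2 Large populations and the deterministic limit

The rates (1) are non-negative only if $\Gamma\lambda\ln N$ stays bounded [4]. At fixed λ, a large population therefore requires weak selection. Throughout, the game and the memory-loss parameters are fixed, and $N\to\infty$ with

$$
\Gamma\ln N\to0,\qquad \frac{M}{\ln N}\to\infty,\qquad\text{where } M=2N\Gamma\lambda . \tag{2}
$$

An example is $\Gamma=N^{-1/2}$.

The rates are unchanged if we divide all payoffs and memory-loss parameters by λ and multiply Γ by λ. We therefore set $\lambda=1$, and we measure time in units of $1/\Gamma$. The drift of the process is then the Sato-Crutchfield field

$$
\dot x_i=b_i=x_i(f_i-\bar f),\qquad \bar f=\sum_jx_jf_j . \tag{3}
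$$

The martingale part has variance $O(t/M)$. By Gronwall's inequality, a process started in the interior converges in probability to the solution of (3) on bounded time intervals.

Along (3), the variables $u_k=\ln(x_k/x_0)$ obey

$$
\dot u_k=\pi_k-\pi_0-u_k\le-\Delta-u_k . \tag{4}
$$

Hence $\liminf x_0/x_k\ge e^{\Delta}$ on every interior orbit.

## 3 Stochastic dynamics in finite populations: the critical margin

### 3.1 Two activation barriers

Write $a=e^{-\Delta}$ and define

$$
V_0=\int_a^\infty\frac{dr}{r(1+nr)}=\ln\Bigl(1+\frac{e^\Delta}{n}\Bigr),\qquad
V_1=\int_0^a\frac{\ln(a/r)}{(1+r)(1+nr)}\,dr . \tag{5}
$$

These quantities act as extreme activation barriers. On the exponential scale, no game can remove the dominant idea faster than $e^{MV_0}$. No game can keep all $S$ ideas alive for longer than $e^{MV_1}$, as long as the dominant idea stays away from extinction.

For $n=1$ we have $V_1=\ln(1+a)$. For $n\ge2$, partial fractions give

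$$
V_1=\frac{\mathrm{Li}_2(-a)-\mathrm{Li}_2(-na)}{n-1},\qquad -\mathrm{Li}_2(-z)=\int_0^z\frac{\ln(1+r)}r\,dr .
$$

As Δ runs through the real line, $V_0$ increases from 0 to ∞ and $V_1$ decreases from ∞ to 0. We define the **critical margin** $\Delta_S$ as the unique solution of $V_0=V_1$. Some approximate values are:

| $S$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| $\Delta_S$ | 0 | 0.28 | 0.87 | 1.74 |

The critical margin is strictly increasing in $S$. To see this, multiply both integrals in (5) by $1+na$. The factor $(1+na)/(1+nr)$ increases with $n$ for $r<a$ and decreases for $r>a$, so $V_1/V_0$ increases with $n$.

If $e^\Delta=c\ln^2n$, then $nV_0\sim c\ln^2n$ and $nV_1\sim\frac12\ln^2n$. It follows that

$$
e^{\Delta_S}\sim\tfrac12\ln^2S\qquad(S\to\infty). \tag{6}
$$

### 3.2 Fixation above the critical margin

**Theorem 1.** *Assume (2). In any game, let idea 0 be dominant with margin $\Delta>\Delta_S$, and let its initial frequency be bounded away from zero. Then there is $c>0$ such that, for large $N$, idea 0 reaches fixation with probability at least $1-e^{-cM}$.*

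The theorem needs no potential and no stable fixed point. The deterministic dynamics may be chaotic, and the opponents may lose ideas along the way. For $S=2$ any positive margin suffices.

The barrier $V_1$ comes from following the rarest rival. Let $r$ be its frequency divided by $x_0$. By (4), the restoring force on $\ln r$ is at most $\ln(a/r)$. The noise on $\ln r$ has strength $(1+r)/(rx_0)$, and

$$
1/x_0\ge1+nr , \tag{7}
$$

because no rival is rarer. Integrating force over noise strength with respect to $\ln r$ gives $V_1$.

## 4 Games in which the dominant idea is lost

### 4.1 Examples that attain the critical margin

Equality holds in (7) when all rivals are equally frequent. This suggests a game that penalizes any rival which gets ahead of the others. A rival that declines by chance then pulls the rest down with it, and none of them can die out separately. The dominant idea has no such support.

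We give two realizations. The parameters $K,\theta,\beta,L$ are positive.

**Crowding game.** This is a symmetric $d$-player game in one population. Action 0 pays 0. Action $k\ge1$ pays $-\Delta$, less a fine $K$ if $k$ is crowded. We call $k$ crowded if its share among the $d-1$ co-players exceeds the mean share of the $n$ rivals by more than $2\theta$.

**Hide-and-seek game.** This is an $S\times S$ game between two players. Player $A$ stays at home (action 0) or hides at one of $n$ sites. Player $B$ rests (action 0) or searches a site, and has memory-loss parameter $L$. With the player's own action as the first index, the payoffs are $a_{0j}=b_{0i}=0$ and, for $k\ge1$,

$$
a_{kj}=-\Delta-K\,\mathbf 1_{j=k},\qquad
b_{ki}=L\beta\Bigl(\mathbf 1_{i=k}-\frac1n\mathbf 1_{i\ne0}-2\theta\Bigr).
$$

For $S=3$ this is a Matching Pennies game with an outside option for each player.

In both games idea 0 of the focal population is dominant with margin Δ.

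**Theorem 2.** *Let $S\ge3$ and $0<\Delta<\Delta_S$. In each of the two games, the parameters can be chosen independently of $N$ so that the following holds. Under (2), and for initial states converging to any interior point, the dominant idea is the first of all ideas to go extinct, with probability tending to one.*

The threshold in Theorem 1 is therefore exact for every $S$. By (4) and (6), the idea that dies first can be, in the deterministic dynamics, about $\frac12\ln^2S$ times as frequent as each of its rivals.

### 4.2 Two players with the same memory loss

The seeker above reacts quickly because it forgets quickly. In [4] the two players share all parameters. The dominant idea can be lost in that setting too.

**Theorem 3.** *There is a two-player matrix game, in which player $A$ has a strictly dominant action, with the following property. Let both players have the same $N$ and Γ, and $\lambda=1$. Under (2), and for initial states converging to any interior point, the dominant idea is the first of all ideas to go extinct, with probability tending to one.*

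Rescaling the payoffs gives such a game for any $\lambda>0$.

In the construction, the rivals are grouped into blocks, each weakly suppressed by one idea of $B$. When a rival declines, the suppression of its own block eases, which helps it to recover. When the dominant idea declines, the suppression of all blocks eases, which removes most of its advantage. The game is very large and its margin is small.

## 5 Summary and outlook

We have found the exact margin above which a dominant idea is safe in every game, for large populations under weak selection. With two actions the margin is zero. With three or more, a player can lose the best action while still holding all the inferior ones. The loss is permanent, and it cannot be read off from the ranking of frequencies in the deterministic dynamics.

We have not treated the borderline case $\Delta=\Delta_S$. For two players with identical parameters, our results show that the critical margin is at most $\Delta_S$ and is positive for some $S$. They do not give its value or the smallest such $S$. We also do not know whether a dominant idea can die first, with probability tending to one, in a symmetric *two-player* game within one population.

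# Supplementary Material

We write $X_t$ for the state of all populations and $\mathcal L$ for its generator in the rescaled time. Estimates hold for all sufficiently large $N$. By (2), every fixed power of $N$ is $e^{o(M)}$. Auxiliary symbols are local to each section.

## A Estimates for large populations

We use exponential test functions, a standard tool in large deviation theory [12, 13]. For a function ψ of the state, let $\dot\psi$ be its derivative along (3), and put

$$
H[\psi]=\dot\psi+v[\psi],\qquad
v[\psi]=\sum_{\text{populations}}\Bigl[\sum_ix_i(\partial_i\psi)^2-\Bigl(\sum_ix_i\partial_i\psi\Bigr)^2\Bigr].
$$

**Lemma 1.** *If ψ has a Lipschitz gradient near a compact set $D$, then uniformly on $D$,*

$$
\mathcal Le^{M\psi}=Me^{M\psi}\bigl(H[\psi]+o(1)\bigr).
$$

*Proof.* Put $p=\nabla\psi$. The jump with rate $T_{ij}/\Gamma$ changes $M\psi$ by $2\Gamma(p_i-p_j)+O(\Gamma/N)$. Symmetrizing in $i$ and $j$ gives, in each population,

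$$
\sum_{i,j}T_{ij}(p_i-p_j)=N\Gamma\,p\cdot b,\qquad
\sum_{i,j}T_{ij}(p_i-p_j)^2=N\,\mathrm{Var}_x(p),\qquad
\sum_{i\ne j}T_{ij}\le\frac N2 .
$$

Expanding the exponential yields $M\bigl(H[\psi]+O(\Gamma)+O(1/M)\bigr)$. ∎

The *δ-layer* is the set of states in which some idea of the focal population has frequency in $(0,\delta]$.

**Lemma 2.** *For every $\eta>0$ and all sufficiently small δ, the expected total time spent in the δ-layer is at most $e^{\eta M}$, from any initial state.*

*Proof.* Fix an idea $i$ and take $\delta\le1/2$. The count $l=Nx_i$ moves up and down at rates $T^\pm/\Gamma$, where

$$
T^\pm=\frac N2x_i(1-x_i)(1\pm\Gamma F),\qquad F=f_i-\sum_{j\ne i}\frac{x_jf_j}{1-x_i}\le F_l:=C+\ln\frac Nl .
$$

For $1\le l\le\delta N$, condition (2) gives $T^+/T^-\le e^{3\Gamma F_l}$ and $T^-\ge1/8$.

Set $g_l=0$ for $l>\delta N$, and $g_l=e^{3\Gamma F_l}g_{l+1}+8$ otherwise. The function $G(l)=g_1+\dots+g_l$ satisfies $\mathcal LG\le-1$ for $1\le l\le\delta N$, and $\mathcal LG=0$ elsewhere. By Dynkin's formula, the expected time spent in this range is at most

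$$
\max G\le8N^2\exp\Bigl(\frac{3M}2\int_0^\delta(C-\ln p)\,dp\Bigr).
$$

Take δ small and sum over $i$. ∎

**Lemma 3.** *Let σ be a stopping time before which the process stays in $D$, and let ψ be as in Lemma 1. The conditions on $H$ below are required only at states visited before σ, with a constant $c>0$.*

*(a) Let $\eta,\delta$ be as in Lemma 2. If ψ takes values in an interval of length $V$, and $H[\psi]\ge c$ outside the δ-layer, then*

$$
E\sigma\le e^{M(V+2\eta)}.
$$

*The same holds if ψ is a maximum of finitely many functions as in Lemma 1, and the inequality holds for one that attains the maximum.*

*(b) If $H[\psi]\le-c$ wherever $\psi\ge h_0$, then*

$$
P\bigl(\psi(X_\sigma)\ge h_1\bigr)\le e^{M(\psi(X_0)-h_1)}+CM\,e^{M(h_0-h_1)}\,E\sigma .
$$

*Proof.* For (a), normalize $0\le\psi\le V$, and let $t_{\rm out}$ be the expected time spent outside the layer before σ. Dynkin's formula and Lemmas 1 and 2 give

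$$
e^{MV}\ge\tfrac12cM\,t_{\rm out}-CMe^{MV}e^{\eta M}.
$$

This bounds $t_{\rm out}$, and Lemma 2 bounds the remaining time. For a maximum, $\mathcal Le^{M\psi}$ is at least the corresponding expression for any maximizing function.

For (b), Lemma 1 gives $\mathcal Le^{M\psi}\le CMe^{Mh_0}$ before σ. Apply Dynkin's formula and Markov's inequality. ∎

## B Fixation above the critical margin

We prove Theorem 1. Write $V_0(m)$ and $V_1(m)$ for (5) with $m$ in place of $n$. Since $\Delta_S$ increases with $S$, we can choose $\eta>0$ with

$$
V_1(m)+5\eta<V_0(m)\qquad(m=1,\dots,n).
$$

Stage $m$ is the period in which exactly $m$ rivals are alive. Suppose it begins with $x_0\ge d>0$. We find $d'>0$ such that, except with exponentially small probability, a rival dies before $x_0$ falls to $d'$. Applying this at most $n$ times proves the theorem.

Let σ be the first time at which a rival dies or $x_0\le d'$.

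**Duration of the stage.** Take δ from Lemma 2. Put

$$
g_0(r)=\frac{[\ln(a/r)]_+}{(1+r)(1+mr)},\qquad g(r)=g_0(\max(r,\delta))+\eta e^{-r},\qquad\Psi(r)=\int_r^\infty g .
$$

Since $g_0$ is non-increasing, $0\le\Psi\le V_1(m)+\eta$. Let ψ be the maximum of $\Psi(x_k/x_0)$ over the living rivals. It is attained by a rarest rival $k$. With $r=x_k/x_0$, Eq. (4) and Eq. (7) for $m$ rivals give

$$
\begin{aligned}
H[\Psi(r)]&=-gr\,\dot u_k+g^2\,\frac{r(1+r)}{x_0}\\
&\ge gr\bigl[g(1+r)(1+mr)-\ln(a/r)\bigr].
\end{aligned}
$$

Outside the layer and before σ we have $\delta\le r\le1/d'$. The last expression is then at least $gr\eta e^{-r}$, which is bounded away from zero. Lemma 3(a) gives, for every fixed $d'$,

$$
E\sigma\le e^{M(V_1(m)+3\eta)} . \tag{S1}
$$

**Survival of idea 0.** A distribution on $m$ points has entropy at most $\ln m$. Therefore

$$
F:=f_0-\sum_{k\ge1}\frac{x_kf_k}{1-x_0}\ge\ell(x_0),\qquad\ell(p)=\Delta+\ln\frac{1-p}{mp}.
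$$

The function $\ell$ vanishes at $p^*=1/(1+ma)$, and

$$
\int_0^{p^*}\ell=-\ln(1-p^*)=V_0(m).
$$

Put $\Phi(p)=\kappa\int_p^1\ell_+$. Choose $\kappa<1$ and $0<d'<\min(d,p^*)$ so that $\Phi(d')\ge V_0(m)-\eta$. Then

$$
H[\Phi(x_0)]=x_0(1-x_0)\,\kappa\ell_+\,(\kappa\ell_+-F)\le-\kappa(1-\kappa)\,x_0(1-x_0)\,\ell_+^2 .
$$

This is bounded above by a negative constant where $x_0\ge d'$ and $\Phi\ge\eta$. Lemma 3(b) and (S1) give

$$
P\bigl(x_0(\sigma)\le d'\bigr)\le e^{-M(\Phi(d')-\Phi(d))}+CMe^{-M(V_0(m)-V_1(m)-5\eta)} .
$$

Both terms are exponentially small in $M$. ∎

## C Extinction below the critical margin

We prove Theorem 2. In both games $\pi_0=0$ and $\pi_k=-\Delta-Ky_k$. In the crowding game $y_k$ is the probability of the fine, and in hide-and-seek it is the frequency of idea $k$ of player $B$.

Put $\bar x=(1-x_0)/n$. We call the response $y$ *good* if:

- (G1) $y_k\le\theta/K$ for every rival with $x_k\le\bar x+\theta$;
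- (G2) $\sum_{k\ge1}y_k\ge1/2$ whenever some rival has $x_k\ge\bar x+3\theta$.

We first work with good responses and arrange them in Sec. C.4. The constants are chosen in the order in which they appear.

### C.1 Choice of barriers

Since $\Delta<\Delta_S$, there is $\eta>0$ with $V_0+5\eta<V_1$. Define

$$
v_+(U)=(1+ne^U)(1+e^{-U}),\qquad v_-(U)=\frac{(1+ne^U)^2}{ne^U}.
$$

Substituting $r=e^U$, and integrating by parts in the second integral, we find

$$
\int_{-\infty}^{-\Delta}\frac{-\Delta-U}{v_+}\,dU=V_1,\qquad
\int_{-\Delta}^{\infty}\frac{U+\Delta}{v_-}\,dU=V_0,\qquad
\int_{\mathbb R}\frac{dU}{v_-}=1 .
$$

We can therefore choose $\epsilon\in(0,1)$ and $U_1<-\Delta-1$ so that the functions

$$
g_-=e^{-2\epsilon}\,\frac{(-\Delta-\epsilon-U)_+}{v_+},\qquad g_+=e^{\epsilon}\,\frac{(U+\Delta)_++2\epsilon}{v_-}
$$

satisfy $\int_{U_1}^\infty g_-\ge V_1-\eta$ and $\int_{\mathbb R}g_+\le V_0+\eta$.

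### C.2 Balance between the rivals

We measure the imbalance by

$$
\phi=\ln\bar x-\frac1n\sum_{k\ge1}\ln x_k\ge0 .
$$

Choose $\phi_0>0$ so that $\phi\le\phi_0$ implies $|u_j-u_k|\le\epsilon/2$ for all rivals. Let $D$ be the closure of the set where $\phi\le\phi_0$ and $\max_ku_k\ge U_1$. On $D$ every rival has frequency at least $(e^{1-U_1}+ne)^{-1}$.

Next choose $\theta<\min(\epsilon/4,\phi_0/2)$ so small that, on $D$, the inequality $\phi\ge\phi_0/2$ forces some $x_k\ge\bar x+3\theta$.

Along (3),

$$
\dot\phi=-\sum_{k\ge1}\frac{x_k-\bar x}{n\bar x}\,\bigl(\ln x_k+Ky_k\bigr).
$$

The logarithmic part equals $-\phi$ minus the relative entropy of $(x_k/n\bar x)_k$ with respect to the uniform distribution. By (G1), rivals with $x_k<\bar x$ contribute at most θ to the other part. For a good response we thus have

$$
\dot\phi\le-\phi+\theta . \tag{S2}
$$

Now let $K\ge4n\theta$, and suppose that some $x_k\ge\bar x+3\theta$. By (G1) and (G2), the rivals with $x_k>\bar x+\theta$ carry total $y$-weight at least $1/4$. Hence $\dot\phi\le\theta-K\theta/4$.

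Put $\psi_1=2V_1\phi/\phi_0$. On $D$ the term $v[\psi_1]$ is bounded independently of $K$. We fix $K\ge 4n\theta$ so large that, for good responses,

$$
H[\psi_1]\le-1\quad\text{on }D\cap\{\psi_1\ge V_1\}. \tag{S3}
$$

### C.3 Reduction to one variable

Choose $s>0$ with $nK(1+\theta)^{-s}\le\theta$, and introduce the soft minimum

$$
U=-\frac1s\ln\Bigl(\frac1n\sum_{k\ge1}e^{-su_k}\Bigr),\qquad p_k=\frac{\partial U}{\partial u_k}=\frac{x_k^{-s}}{\sum_{j\ge1}x_j^{-s}} .
$$

It lies between $\min u_k$ and $\max u_k$. If $x_k>\bar x+\theta$, then $p_k\le(1+\theta)^{-s}$. Together with (G1), this gives $K\sum p_ky_k\le2\theta$.

We have $\dot U=-\sum p_k(\Delta+Ky_k+u_k)$. For a good response and $\phi\le\phi_0$, it follows that

$$
|\dot U+\Delta+U|\le\epsilon . \tag{S4}
$$

The noise strength is $v[U]=1/x_0+\sum_kp_k^2/x_k$. The sum is at most $1/\min_kx_k$, and by Cauchy-Schwarz it is at least $1/(1-x_0)$. For $\phi\le\phi_0$ we obtain

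$$
e^{-\epsilon}v_-(U)\le v[U]\le e^{\epsilon}v_+(U). \tag{S5}
$$

### C.4 Good responses

In the crowding game, the excess share of action $k$ is an average of $d-1$ independent variables bounded by one, with mean $x_k-\bar x$. By Chebyshev's inequality, the response is good in every state once $d$ is large.

In hide-and-seek, define the tracking errors

$$
\xi_k=\ln(y_k/y_0)-\beta(x_k-\bar x-2\theta).
$$

Choose β with $e^{1-\beta\theta}\le\theta/K$. Then $|\xi|\le1$ implies that the response is good. It also bounds all frequencies of $B$ below, independently of $L$.

Along (3),

$$
\dot\xi_k=-L\xi_k-\beta\,\frac{d}{dt}(x_k-\bar x),
$$

and the last term is bounded on the whole state space, independently of $L$. Put $\psi_2=2V_1|\xi|^2$. For large $L$, every interior orbit has $\limsup|\xi|<1/2$, and

$$
H[\psi_2]\le-1\quad\text{where }V_1\le\psi_2\le2V_1 . \tag{S6}
$$

This fixes the games. In what follows, conditions on ξ are omitted for the crowding game.

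### C.5 The first extinction

By the bound on ξ, followed by (S2) and (S4), every interior orbit enters the open set

$$
\mathcal O=\{x_0>0,\ U>U_1,\ \phi<\phi_0,\ |\xi|<1\}.
$$

By the deterministic limit of Sec. 2.2, we may therefore assume that the process starts in a fixed compact subset of $\mathcal O$. Let σ be its exit time from $\mathcal O$.

Take δ from Lemma 2. Multiply $g_+$ by a smooth cutoff with values in $[0,1]$, equal to one for $U\le\ln(1/\delta)$ and to zero for large $U$. Let $\psi_+(U)$ be a primitive of the product. Because of the cutoff, $\psi_+$ has a Lipschitz gradient up to $x_0=0$.

Outside the layer we have $U_1\le U\le\ln(1/\delta)$, and (S4) and (S5) give

$$
H[\psi_+]=g_+\bigl(\dot U+g_+v[U]\bigr)\ge\epsilon g_+ .
$$

By Lemma 3(a), $E\sigma\le e^{M(V_0+3\eta)}$.

For $\psi_-=\int_U^\infty g_-$, the same two estimates give

$$
H[\psi_-]\le-(1-e^{-\epsilon})\,g_-\cdot(-\Delta-\epsilon-U)_+ .
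$$

This is bounded above by a negative constant on the part of $\mathcal O$ where $\psi_-\ge\eta$.

We now apply Lemma 3(b) three times:

- to $\psi_-$, with $h_0=\eta$ and $h_1=\psi_-(U_1)$;
- to $\psi_1$, with $h_0=V_1$ and $h_1=2V_1$, using (S3);
- to $\psi_2$, with the same levels, using (S6).

In each case $h_1-h_0\ge V_1-2\eta>V_0+3\eta$. The exits through $U=U_1$, $\phi=\phi_0$ and $|\xi|=1$ therefore have vanishing probability. The only other exit is $x_0=0$, and there all other ideas are alive. ∎

## D A large deviation criterion for the first extinction

For Theorem 3 we adapt the exit argument of Freidlin and Wentzell [12] to absorbing boundaries. Both players have $\lambda=1$, and in this section $i$ runs over the ideas of both. The *action* of an absolutely continuous path is

$$
I=\frac14\int\sum_{i:\,x_i>0}\frac{(\dot x_i-b_i)^2}{x_i}\,dt ,
$$

where $\dot x_i$ now denotes the velocity of the path. Other paths have infinite action.

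**Lemma 4.** *On a bounded time interval, the sets $\{I\le C\}$ are compact. For a closed set $\mathcal F$ of paths,*

$$
\limsup M^{-1}\ln\sup_xP_x(X\in\mathcal F)\le-\inf_{\mathcal F}I .
$$

*Any neighbourhood of a piecewise smooth interior path has probability at least $e^{-M(I+o(1))}$, if the initial states converge to its starting point.*

*Proof.* We recall the standard argument [12, 13]. Let $H(x,p)$ be $H[\psi]$ with $\nabla\psi=p$. It is continuous on the closed state space. For piecewise smooth $p(t)$, the expansion in Lemma 1 shows that the exponential martingale has the form

$$
\exp M\Bigl[\int p\cdot dX-\int\bigl(H(X,p)+o(1)\bigr)dt\Bigr],
$$

with a uniform error.

Large constant values of $p$ on short intervals give exponential tightness, with continuous limit paths. Covering compact sets by small balls and applying Markov's inequality gives the upper bound, with rate $\sup_p\int(p\cdot dx-H\,dt)$. This functional is lower semicontinuous, and its level sets are bounded in $H^1$. Completing the square shows that it equals $I$.

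For the lower bound, tilt the law by this martingale with $p_i=(\dot x_i-b_i)/2x_i$, evaluated on the given path. That path solves the limiting equation for the tilted drift. By Gronwall's inequality the tilted process converges to it in probability, and near it the likelihood ratio is $e^{M(I+o(1))}$. ∎

A *history* is a path of finite action on a half-line $(-\infty,t]$ which stays in a compact subset of the interior at all sufficiently early times.

**Lemma 5.** *Let $0<V<V'$, and suppose that:*

*(i) from every interior state, $x_0$ can be made arbitrarily small along piecewise smooth interior paths of action less than $V$;*

*(ii) every history ending with $x_i=0$ for some $i\ne0$ has action at least $V'$.*

*Then, for initial states converging to an interior point, idea 0 is the first to go extinct with probability tending to one.*

*Proof.* Fix $\eta>0$ with $V+5\eta<V'$.

*Choice of levels.* From a state with $x_i\le d$ one can reach $x_i=0$ at cost $O(\sqrt d)$. To do so, decrease $\sqrt{x_i}$ at unit speed and give the mass to the most frequent idea of the same player. We can therefore fix $d>0$ such that:

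- histories ending with some $x_i\le d$, $i\ne0$, have action greater than $V+4\eta$;
- $b_i>0$ whenever $0<x_i\le d$;
- all frequencies stay above $2d$ on the orbit of the initial point.

Let $G$ be the set where $x_i\ge d$ for all $i\ne0$. A path of duration one in $G$ that ends with one of these $x_i$ equal to $d$ cannot solve (3). By compactness, its action is at least some $c>0$. Choose δ so that Lemma 2 holds with exponent $\min(\eta,c/4)$.

Let σ be the first time at which $x_0=0$ or the process leaves $G$, and let $\mathcal B$ be the event that it leaves $G$ at that time. We must show that $P(\mathcal B)\to0$.

*The size of σ.* Put $G_\delta=G\cap\{x_0\ge\delta\}$. By (i), Lemma 4 and compactness, there is $T_1$ such that from any state of $G_\delta$ the process reaches $\{0<x_0\le\delta\}$ within time $T_1$ with probability at least $e^{-MV}$.

The total jump rate is at most $N^2$. By Lemma 2, the expected number of entries into that set is therefore at most $N^2e^{\eta M}$. Hence the expected time spent in $G\cap\{x_0>\delta\}$ is at most $T_1N^2e^{M(V+\eta)}$, and

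$$
E\sigma\le e^{M(V+2\eta)} .
$$

*The probability of $\mathcal B$.* There is an integer $T$ with the following property. Every path that lies in $G_\delta$ at times $0,1,\dots,T$, and has some $x_i\le d$ with $i\ne0$ during $[T+1,T+2]$, has action greater than $V+4\eta$.

Otherwise, shift such paths to end at time zero and let $T\to\infty$. A subsequence converges to a path of action at most $V+4\eta$. Its action on early unit intervals tends to zero, so there it stays close to orbits started in $G_\delta$. It is therefore a history, contrary to the choice of $d$.

Now use

$$
P(\mathcal B,\ \sigma\ge T+2)\le\int_0^\infty P\bigl(\mathcal B,\ \sigma-t\in[T+1,T+2]\bigr)\,dt .
$$

On the event in the integrand, either $X_t,X_{t+1},\dots,X_{t+T}$ all lie in $G_\delta$, or one of them lies in the δ-layer. In the first case apply the Markov property and Lemma 4 at time $t$. In the second apply them at the time of that visit, noting that the last unit of time before σ costs at least $c$. The integral is at most

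$$
e^{-M(V+3\eta)}E\sigma+(T+1)\,e^{cM/4}e^{-cM/2}\to0 .
$$

Finally, $P(\sigma<T+2)\to0$ by the deterministic limit. ∎

## E A game for two players with the same memory loss

We prove Theorem 3 by verifying the conditions of Lemma 5.

### E.1 The game

We choose a large even integer $m$, then a large $\gamma\ge1$, and then a small $\epsilon>0$. Constants in $O(\cdot)$ may depend on $m$ and γ. The positive constants $c$ and $c_1$ are absolute. Put

$$
\beta=m^{-1/2},\qquad K=\tfrac34\ln m,\qquad J=\lceil\epsilon^{-6}\rceil,\qquad n=mJ .
$$

The rivals of player $A$ form $J$ blocks $G_1,\dots,G_J$ of size $m$, and $j(k)$ is the block containing $k$. Each rival has a sign $s_k=\pm1$, and the signs sum to zero in each block.

Player $B$ has ideas $1,\dots,J$ and two further ideas, $\circ$ and $*$, with frequencies $y$. Write

$$
z_k=Sx_k,\qquad Y=\sum_{j=1}^Jy_j,\qquad\nu=e^{4\gamma}y_*-y_\circ .
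$$

The payoffs are

$$
\begin{aligned}
\pi^A_0&=0, &\pi^A_k&=-\epsilon Jy_{j(k)}+\epsilon^2s_k\nu-2\epsilon^2e^{4\gamma},\\
\pi^B_\circ&=0, &\pi^B_*&=\gamma(z_0-5),\\
&&\pi^B_j&=-\ln(20J)+\beta\sum_{k\in G_j}(z_k-1)+K\epsilon^{-2}\sum_{k\ge1}s_kx_k .
\end{aligned}
$$

They are affine in the opponent's frequencies, so they define a matrix game. Since $|\nu|\le e^{4\gamma}$, action 0 is strictly dominant.

### E.2 Separating payoffs from fluctuations

For a bounded function $g$ of time, let $\hat g(t)=\int_0^\infty e^{-s}g(t-s)\,ds$. Along a history, write $\dot x_i=b_i+x_ih_i$ for every idea of either player. Define $\zeta_i=x_i\exp(\hat{\bar f}-\hat\pi_i)$. Then

$$
\dot\zeta_i=\zeta_i(h_i-\ln\zeta_i),\qquad Sx_i=R_i\zeta_i,\qquad R_i=\frac{S\,e^{\hat\pi_i}}{\sum_l\zeta_le^{\hat\pi_l}} , \tag{S7}
$$

where $l$ runs over the ideas of the same player. At early times $\ln\zeta_i$ is bounded and $h_i$ is square integrable, so $\zeta_i\to1$ as $t\to-\infty$.

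Let $w(\zeta)=\zeta\ln\zeta-\zeta+1$, so that $w(1)=0$ and $w(0)=1$. We have

$$
\frac d{dt}w(\zeta_i)=\zeta_i\ln\zeta_i\,(h_i-\ln\zeta_i)\le\tfrac14\zeta_ih_i^2 .
$$

Consequently

$$
SI=\sum_i\int\tfrac14R_i\zeta_ih_i^2\,dt\ \ge\ \sum_i\int R_i\Bigl[\frac d{dt}w(\zeta_i)\Bigr]_+dt . \tag{S8}
$$

### E.3 Estimates for the weights

Suppose that at all times up to some time,

$$
\sum_{k=0}^nw(\zeta^A_k)\le2,\qquad\tfrac12\le\zeta^B_l\le2\quad\text{for all ideas }l\text{ of }B. \tag{S9}
$$

The following estimates use only (S9) and the last two identities in (S7). We drop the superscript $A$.

**Player $A$.** Condition (S9) gives $\zeta_k\le4$ and $\sum_k(\zeta_k-1)^2\le16$. Hence $S^{-1}\sum|\zeta_k-1|\le4\epsilon^3$.

Also $\pi_k\le0$ and $S^{-1}\sum|\pi_k|\le2\epsilon$. Thus $S^{-1}\sum\zeta_ke^{\hat\pi_k}=1+O(\epsilon)$, and so $z_k\le5$.

The payoffs $\pi_1^B,\dots,\pi_J^B$ then differ by at most $5\sqrt m$, which gives $Jy_j\le4e^{5\sqrt m}$. Therefore $\pi_k=O(\epsilon)$ uniformly in $k$. Expanding (S7), we obtain

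$$
R_0=1+\epsilon\hat Y+O(\epsilon^2),\qquad R_k=1+\epsilon\bigl(\hat Y-J\hat y_{j(k)}\bigr)+O(\epsilon^2). \tag{S10}
$$

**Player $B$.** The signs are balanced, so in each block

$$
\sum_{k\in G_j}s_ke^{\hat\pi_k}=m\sinh(\epsilon^2\hat\nu)\,\bigl(1+O(\epsilon)\bigr).
$$

It follows that $\sum s_kx_k=\epsilon^2\hat\nu+O(\epsilon^3)$. With $\Theta=K\hat{\hat\nu}$ we find

$$
20J\,e^{\hat\pi^B_j}=\exp\Bigl(\Theta+\beta\sum_{k\in G_j}(\hat\zeta_k-1)+O(\epsilon)\Bigr). \tag{S11}
$$

The term containing β has modulus at most 4, by Cauchy-Schwarz. Moreover $-K\le\Theta\le Ke^{4\gamma}$ and $-5\gamma\le\pi^B_*\le0$. Writing $Z=\sum_l\zeta^B_le^{\hat\pi^B_l}$, we get $\frac12\le Z\le4+e^{\Theta+5}/10$, and hence

$$
R^B_j\ge c\,me^{-K}=c\,m^{1/4}.
$$

The weights $R^B_\circ$ and $R^B_*$ tend to infinity as $\epsilon\to0$. For large $m$ and small ε, all weights of $B$ are thus at least 10. We also record that

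$$
\nu=\bigl(\zeta^B_*\,e^{\gamma(\hat z_0-1)}-\zeta^B_\circ\bigr)/Z . \tag{S12}
$$

**Validity of (S9).** Consider a history with $SI\le1.1$. Condition (S9) holds at early times. As long as it holds, (S8) gives

$$
\sum_kw(\zeta_k)\le1.1+O(\epsilon)<2,\qquad w(\zeta^B_l)\le0.11<\min\{w(\tfrac12),w(2)\}.
$$

By continuity (S9) holds throughout. In particular, $B$ loses no idea along such a history.

### E.4 The cost of losing a rival

Suppose that a history with $SI\le1+\epsilon$ ends with $\zeta_k=0$ for a rival $k$. By (S8) and (S10), the descent of $\zeta_k$ from 1 to 0 costs at least $1-O(\epsilon)$. Only $O(\epsilon)$ is left for all other increases of the functions $w(\zeta_i)$. Hence at all times

$$
\zeta_k\le1+O(\sqrt\epsilon),\qquad\zeta_i=1+O(\sqrt\epsilon)\quad\text{for every other idea of either player}.
$$

By (S12), ν and Θ are $O(\sqrt\epsilon)$. Put $Y_0=1/(21+20e^{-4\gamma})\ge1/41$. Then (S11) gives

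$$
Y=Y_0+O(\sqrt\epsilon),\qquad Jy_{j(k)}=Y_0\,e^{-\beta(1-\hat\zeta_k)}+O(\sqrt\epsilon).
$$

We insert this in (S10), and use $1-e^{-u}\ge u/2$ for $0\le u\le1$. The result is

$$
R_k\ge1+\tfrac12\epsilon\beta Y_0\bigl(1-\hat{\hat\zeta}_k\bigr)-O(\epsilon^{3/2}).
$$

Next, (S7) and the bound $\frac14\int\zeta_kh_k^2\le2$ imply

$$
\bigl|\sqrt{\zeta_k(t)}-\sqrt{\zeta_k(t')}\bigr|\le\sqrt{2|t-t'|}+2|t-t'| .
$$

Whenever $\zeta_k\le1/2$, it has therefore been below $3/4$ for a time bounded below by an absolute constant. At such times $1-\hat{\hat\zeta}_k\ge c-O(\sqrt\epsilon)$.

We conclude that $R_k\ge1-O(\epsilon^{3/2})$ always, and that $R_k\ge1+c\beta\epsilon-O(\epsilon^{3/2})$ when $\zeta_k\le1/2$. Integrating over the descent in (S8) gives, for small ε,

$$
SI\ge1+c_1\epsilon\,m^{-1/2},
$$

where we may take $c_1\le1$. Together with Sec. E.3, this proves condition (ii) of Lemma 5 with

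$$
SV'=1+c_1\epsilon\,m^{-1/2}.
$$

### E.5 The cost of losing the dominant idea

Logarithms of frequency ratios stay bounded along any interior orbit of (3). Each such orbit therefore has an ω-limit point, whose entire orbit lies in a compact subset of the interior. Nearby interior points can be joined at arbitrarily small cost. It thus suffices to construct a path that follows such an entire orbit up to a chosen point, which we place at time $\ln\epsilon-1$.

We keep $\zeta_i=1$ for all $i\ne0$. We let $\zeta_0$ decrease linearly from 1 to $e^{-\epsilon}$ on $[\ln\epsilon-1,\ln\epsilon]$, and set

$$
\zeta_0(t)=\exp(-e^t)\qquad(t\ge\ln\epsilon).
$$

The path is defined by $x_i\propto\zeta_ie^{Q_i}$ and $\dot Q_i=\pi_i-Q_i$, with $Q_i=\hat\pi_i$. It satisfies (S9) and the last two identities in (S7), so the estimates of Sec. E.3 apply.

With $h=\dot\zeta_0/\zeta_0+\ln\zeta_0$, its action is $\frac14\int x_0(1-x_0)h^2\,dt$. The linear piece contributes $O(\epsilon^2)$ to $SI$. Afterwards $h=2\ln\zeta_0$, so that $\frac14\zeta_0h^2=\frac d{dt}w(\zeta_0)$. By (S10),

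$$
SI\le1+\epsilon\int\hat Y\,dw(\zeta_0)+O(\epsilon^2). \tag{S13}
$$

Since $\zeta_0\le1$, Eq. (S12) gives $\nu\le O(\epsilon)$. By (S11) we then have $1\le Z\le1.1$ and $Y\le e^\Theta$.

Choose $t_1$ with $w(\exp(-e^{t_1}))\le m^{-3/5}$, and a large τ, both depending only on $m$. For $t\ge t_1-\tau$ and small ε, the quantity $1-\hat\zeta_0$ has a positive lower bound that depends only on $m$. If γ is large and ε is small, (S12) therefore gives

$$
\nu\le-0.9\qquad(t\ge t_1-\tau).
$$

For τ large enough, this implies $\Theta\le-0.8K$, and hence $Y\le m^{-3/5}$, for $t\ge t_1-\tau/2$. It follows that

$$
\hat Y\le m^{-3/5}+e^{-\tau/2}\le2m^{-3/5}\qquad(t\ge t_1).
$$

At earlier times we use $\hat Y\le1$. The integral in (S13) is thus at most $3m^{-3/5}$, and condition (i) of Lemma 5 holds, for small ε, with

$$
SV=1+4\epsilon\,m^{-3/5}.
$$

Because $c_1$ is absolute, we can choose $m$ at the outset so that $4m^{-3/5}<c_1m^{-1/2}$. Then $V<V'$, and Lemma 5 proves Theorem 3. ∎
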